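\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Mb}{\mathcal{M}_\beta}
\newcommand{\Cb}{\mathcal{C}_\beta}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\avg}{\frac1J\sum_{j=1}^J}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{On the consensus threshold and the consensus point\\ of consensus based sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

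\begin{abstract}
Consensus based sampling (CBS) is an affine invariant, derivative free particle method which acts as a sampler or as an optimizer, depending on a noise parameter $\lambda$. Its convergence theory lets the number of particles $J$ tend to infinity before time does. We study the opposite order, which describes the output of the method. For a class of non-convex cost functions $f$, we prove that the particles reach consensus almost surely if $\lambda>1-3/J$, and with probability zero otherwise. The threshold is independent of the dimension $d$, the inverse temperature $\beta$ and the cost. For the optimizer $\lambda=1$, we show that the mean field limit holds in probability, uniformly in time, at the optimal rate $J^{-1/2}$, whenever the mean field dynamics converge to a nondegenerate minimizer $x_*$. At times of order $J$ the rescaled swarm follows an explicitly solvable matrix diffusion, which yields the limit law of the consensus point $\theta^J_\infty$. In particular, $2\beta J(f(\theta_\infty^J)-f(x_*))$ converges in law to an explicit mixture of scaled chi-square distributions with $d$ and $d+2$ degrees of freedom.
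\end{abstract}

\section{Introduction}
Consensus based optimization (CBO) \cite{PTTM,CCTT} searches for a minimizer of a cost function $f:\R^d\to\R$ with a swarm of particles that evaluate $f$ but none of its derivatives. Each particle drifts to a weighted average of the swarm and is perturbed by a noise which dies out as the particles come to agree. The point on which they agree, the \emph{consensus point}, is what the method returns.

For $\beta>0$ and a probability measure $\rho$ on $\R^d$, let $L_\beta\rho$ be the probability measure proportional to $e^{-\beta f}\rho$. The weighted mean and covariance of $\rho$ are
\[
\Mb(\rho):=\int x\,\dd L_\beta\rho(x),\qquad
\Cb(\rho):=\int (x-\Mb(\rho))^{\otimes2}\,\dd L_\beta\rho(x).
\]

\subsection{Consensus based sampling and its two limits}
Carrillo, Hoffmann, Stuart and Vaes \cite{CHSV} proposed to shape the noise by the weighted covariance. The resulting method, consensus based sampling (CBS), is the affine invariant system
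\begin{equation}\label{eq:cbs}
\dd\theta^j_t=-(\theta^j_t-\Mb(\rho^J_t))\,\dd t+\sqrt{2\lambda^{-1}\Cb(\rho^J_t)}\,\dd W^j_t,
\qquad \rho^J_t:=\avg\delta_{\theta^j_t},
\end{equation}
where $W^1,\dots,W^J$ are independent Brownian motions in $\R^d$. Its mean field limit is
\begin{equation}\label{eq:mf}
\dd\bar\theta_t=-(\bar\theta_t-\Mb(\bar\rho_t))\,\dd t+\sqrt{2\lambda^{-1}\Cb(\bar\rho_t)}\,\dd W_t,
\qquad \bar\rho_t:=\mathrm{Law}(\bar\theta_t).
\end{equation}
One takes $\lambda=(1+\beta)^{-1}$ to sample approximately from $e^{-f}$, and $\lambda=1$ to minimize $f$.

The optimizer has a property that CBO lacks. In the cases analyzed in \cite{CHSV}, the law $\bar\rho_t$ converges to the \emph{exact} minimizer although $\beta$ stays fixed. This statement takes $J\to\infty$ first and $t\to\infty$ second, whereas in an application one fixes $J$ and waits. Does the finite system reach a consensus? If so, where, and for how long does \eqref{eq:mf} describe it? These are the questions answered here.

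\subsection{Related Work}
Well-posedness of \eqref{eq:cbs} and convergence to \eqref{eq:mf} on bounded time intervals were shown by Ko\ss, Weissmann and Zech \cite{KWZ} through compactness, and by Gerber, Hoffmann and Vaes \cite{GHV} with a rate. The Lyapunov function in \cite[Section 2]{KWZ} excludes explosion, but gives no information as $t\to\infty$. The limit theorem in \cite{KWZ} uses a positive lower bound on $\Cb(\bar\rho_t)$, which for the optimizer degenerates as the time horizon grows. Convergence of \eqref{eq:mf} to the minimizer is shown in \cite[Propositions 2.6 and 3.8]{CHSV} for quadratic and for one-dimensional convex costs.

More is known for CBO. Consensus of finitely many particles is studied in \cite{HJK,GHN}, and error bounds in probability are given in \cite{FKR,BDP}. Uniform-in-time mean field limits for CBO and variants of it are proved in \cite{GHKV,BEZ,HK}. The proof in \cite{GHKV} rests on an exponential contraction of the swarm that is uniform in $J$. There is no such contraction for \eqref{eq:cbs} with $\lambda=1$: the mean field covariance decays like $1/t$, and we will see that the finite swarm contracts at the rate $3/J$.

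Several of our tools have known antecedents. Small powers as Lyapunov functions are classical \cite{Kh}. Synchronous couplings were localized by stopping times in \cite{GHV,Vaes}. Terms of order $1/J$ caused by covariance-shaped noise were identified for ensemble Langevin dynamics in \cite{NR}. A diffusion limit at times proportional to the population size is familiar from population genetics \cite[Chapter 10]{EK}. Our limit diffusion is related to the processes on positive definite matrices in \cite{OC}, and we use the matrix Dufresne identity of Rider and Valk\'o \cite{RV} to compute its terminal law.

\subsection{Our contribution}
At fixed $J$, Theorem~\ref{thm:threshold} shows that consensus has probability one if $\lambda>1-3/J$ and probability zero otherwise, and it gives the exact rate. Thus the optimizer always freezes, and the sampler collapses to a point precisely when $J<3+3/\beta$.

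Our main result, Theorem~\ref{thm:main}, locates the point $\theta^J_\infty$ at which the optimizer freezes. Suppose that the mean field dynamics converge to a nondegenerate minimizer $x_*$ with Hessian $H$. Then
\[
\sqrt{\beta J}\,H^{1/2}(\theta^J_\infty-x_*)\ \Longrightarrow\ \xi+\Psi_\infty z\qquad\text{as }J\to\infty .
\]
Here $\xi$ is a standard Gaussian vector, and $\Psi_\infty$ is an independent random matrix whose law depends only on $d$. The cost function and the initial law affect the limit only through one deterministic vector $z$. The optimality gap is therefore of exact order $1/J$, and we compute its limit law in closed form. The same theorem gives a uniform-in-time mean field limit at the optimal rate.

\paragraph{Structure} Section~\ref{sec:finite} treats a fixed number of particles, and Section~\ref{sec:mfl} treats the limit $J\to\infty$. The main part states the intermediate results and shows how they fit together. Their proofs are in Appendices~\ref{app:A} and~\ref{app:B}. Appendix~\ref{app:C} collects the results quoted from the literature.

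\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, $\preceq$ for the order of symmetric matrices, and $\Longrightarrow$ for convergence in law. The unweighted mean and covariance of $\rho^J_t$ are $m_t$ and $S_t$, and
\[
M_t:=\Mb(\rho^J_t),\qquad C_t:=\Cb(\rho^J_t),\qquad y^j_t:=\theta^j_t-m_t,\qquad \varphi:=\beta f .
\]
A bar marks the corresponding quantities for $\bar\rho_t$. The letter $N$ denotes continuous local martingales, with bracket $\langle N\rangle$. Constants $K>0$ may change from line to line, and $a\lesssim b$ means $a\le Kb$. Constants may depend on $J$ in Section~\ref{sec:finite} and Appendix~\ref{app:A}, but nowhere else. They never depend on time.

\section{Consensus in the Particle Approximation}\label{sec:finite}
Throughout the paper the cost function belongs to the following class.

\begin{assumption}\label{asp:cost}
The function $f\in C^2(\R^d)$ has a bounded Hessian, and there are $\ell>0$ and $b\ge0$ such that
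\[
(x-y)\cdot(\nabla f(x)-\nabla f(y))\ge\ell|x-y|^2-b\qquad\text{for all }x,y\in\R^d .
\]
\end{assumption}

Such a function grows quadratically and may have many local minima. Examples are positive definite quadratic forms perturbed by any $C^2$ function with bounded gradient and Hessian, such as the Rastrigin function. The system \eqref{eq:cbs} is well posed by Theorem~\ref{thm:wellposed}.

Since $\sum_jy^j=0$, It\^o's formula gives
\begin{equation}\label{eq:moments}
\begin{aligned}
\dd m&=(M-m)\,\dd t+\dd N^m,&\dd\langle N^m\rangle&=\tfrac{2}{\lambda J}\,C\,\dd t,\\
\dd S&=\big(-2S+\tfrac2\lambda(1-\tfrac1J)C\big)\dd t+\dd N^S,\qquad&\dd\langle\Tr(EN^S)\rangle&=\tfrac{8}{\lambda J}\Tr(ECES)\,\dd t
\end{aligned}
\end{equation}
for every symmetric matrix $E$, and $\langle N^m,N^S\rangle=0$. Let $\osc:=\max_{j,k}|\varphi(\theta^j)-\varphi(\theta^k)|$. The density of $L_\beta\rho^J$ with respect to $\rho^J$ lies between $e^{-\osc}$ and $e^{\osc}$. As a variance is a minimum of mean square deviations, it follows that
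\begin{equation}\label{eq:compare}
e^{-\osc}S\preceq C\preceq e^{\osc}S .
\end{equation}
Fix $v\in\R^d$ and set $\nu:=v^\top Sv$. By \eqref{eq:moments} and \eqref{eq:compare}, $\nu$ solves a linear equation with locally bounded coefficients, so it is either identically zero or always positive. In the second case, with $r:=v^\top Cv/\nu\in[e^{-\osc},e^{\osc}]$,
\begin{equation}\label{eq:lognu}
\dd\log\nu=\Big(-2+\frac{2r}{\lambda}\Big(1-\frac3J\Big)\Big)\dd t+\dd N,\qquad \dd\langle N\rangle=\frac{8r}{\lambda J}\,\dd t .
\end{equation}
Near consensus $r$ is close to one, which suggests the threshold $1-3/J$. Our first result says that this local computation decides the global behavior.

\begin{theorem}\label{thm:threshold}
Let Assumption~\ref{asp:cost} hold, let $J\ge2$ and $\beta,\lambda>0$, and start \eqref{eq:cbs} from positions that are not all equal. Call \emph{consensus} the event that all $\theta^j_t$ converge to a common point $\theta^J_\infty\in\R^d$ as $t\to\infty$.
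\begin{enumerate}
\item[(i)] If $\lambda>1-3/J$, then consensus has probability one, and almost surely
\[
\lim_{t\to\infty}\frac1t\log\max_{j,k}|\theta^j_t-\theta^k_t|=\frac1\lambda\Big(1-\frac3J\Big)-1 .
\]
\item[(ii)] If $\lambda\le1-3/J$, then consensus has probability zero.
\end{enumerate}
\end{theorem}

The difficulty in (i) is that $r$ may be much larger than one away from consensus, and that even a narrow swarm has very unequal weights where $f$ is steep. We measure both effects by
\[
Q(\theta):=\Tr S+\nabla\varphi(m)^\top S\,\nabla\varphi(m),\qquad\theta=(\theta^1,\dots,\theta^J).
\]

\begin{lemma}\label{lem:recurrence}
For every $\lambda>0$ we have $\liminf_{t\to\infty}Q(\theta_t)<\infty$ almost surely.
\end{lemma}

The proof uses $-\log\sum_je^{-\varphi(\theta^j)}$ as a Lyapunov function. Its second order It\^o term dissipates $(\Tr C)^2$.

\begin{lemma}\label{lem:chance}
Let $h(\theta)$ be the probability of consensus when starting from $\theta$. If $\lambda>1-3/J$, then $\inf\{h(\theta):Q(\theta)\le R\}>0$ for every $R>0$.
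\end{lemma}

The sets $\{Q\le R\}$ are not compact, so the uniformity matters. Part (i) follows from the two lemmas by L\'evy's zero-one law.

\section{Mean-Field Limit and Consensus Point}\label{sec:mfl}
From now on $\lambda=1$, and the initial positions are independent with law $\rho_0$. By Theorem~\ref{thm:threshold}, the consensus point $\theta^J_\infty$ exists almost surely for every $J$. We consider any situation in which the mean field dynamics find a nondegenerate, possibly local, minimizer.

\begin{assumption}\label{asp:mf}
The law $\rho_0$ has moments of all orders and a positive definite covariance. There is a point $x_*$, near which $f$ is $C^3$, such that $\nabla f(x_*)=0$, $H:=\nabla^2f(x_*)\succ0$, and $\E|\bar\theta_t-x_*|^2\to0$ as $t\to\infty$.
\end{assumption}

Set $\Gamma:=(\beta H)^{1/2}$. The next two statements are preparatory. The first defines the vector $z$, and the second verifies Assumption~\ref{asp:mf} for Gaussian initial laws.

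\begin{lemma}\label{lem:mf}
Under Assumptions~\ref{asp:cost} and~\ref{asp:mf}, we have $2t\,\Gamma\bar S_t\Gamma\to I$, and the limit
\[
z:=\lim_{t\to\infty}\sqrt{2t}\,\Gamma(\bar m_t-x_*)
\]
exists. Moreover $|\bar C_t^{-1}|\lesssim1+t$, and $\E|\bar\theta_t-x_*|^p\lesssim(1+t)^{-p/2}$ for each $p\ge1$.
\end{lemma}

\begin{proposition}\label{prop:sufficient}
Let $f$ satisfy Assumption~\ref{asp:cost} and have a unique global minimizer $x_*$. Let $f$ be $C^3$ near $x_*$ with $\nabla^2f(x_*)\succ0$, and let $\rho_0=\mathcal N(\bar m_0,\bar S_0)$ with $\bar S_0\succ0$. Then Assumption~\ref{asp:mf} holds for all sufficiently large $\beta$, and for all $\beta>0$ if $f$ is strongly convex. If $f$ is quadratic, then $|z|^2=(\bar m_0-x_*)^\top\bar S_0^{-1}(\bar m_0-x_*)$.
\end{proposition}

The mean field covariance decays at the relative rate $1/t$, while the finite size terms in \eqref{eq:lognu} are of order $1/J$. They compete at times of order $J$, so we define
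\[
u^J_\tau:=\sqrt J\,\Gamma(m_{J\tau}-x_*),\qquad c^J_\tau:=J\,\Gamma S_{J\tau}\Gamma,\qquad\tau\in(0,\infty].
\]
To describe the limit, let $B$ and $G$ be independent standard Brownian motions in $\R^d$ and $\R^{d\times d}$. Let
\begin{equation}\label{eq:g}
\dd g=\sqrt2\,g\,\dd G-(d+1)g\,\dd\tau,\quad g_0=I,\qquad Y:=gg^\top,\qquad A_\tau:=2\int_0^\tau Y_r\,\dd r .
\end{equation}
Let $\Psi$ solve $\Psi'=-\Psi YA^{-1}$ on $(0,\infty)$ with $\sqrt{2\tau}\,\Psi_\tau\to I$ as $\tau\to0$, and put
\begin{equation}\label{eq:explicit}
u_\tau:=\Psi_\tau\Big(z+\sqrt2\int_0^\tau g_r\,\dd B_r\Big),\qquad c_\tau:=\Psi_\tau Y_\tau\Psi_\tau^\top .
\end{equation}
Lemma~\ref{lem:limit} shows that these processes are well defined and continuous on $(0,\infty]$. Paths on $(0,\infty]$ carry the topology of uniform convergence on each interval $[\varepsilon,\infty]$.

\begin{theorem}\label{thm:main}
Let $\lambda=1$ and let Assumptions~\ref{asp:cost} and~\ref{asp:mf} hold.
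\begin{enumerate}
\item[(i)] Let $\bar\theta^j$ solve \eqref{eq:mf} with initial value $\theta^j_0$ and noise $W^j$. There is $K$ such that for all $R>0$
\[
\limsup_{J\to\infty}\ \sup_{t\ge0}\ \P\Big(\avg|\theta^j_t-\bar\theta^j_t|^2>\frac{R^2}J\Big)\le\frac KR .
\]
\item[(ii)] We have $(u^J,c^J)\Longrightarrow(u,c)$ as processes on $(0,\infty]$. In particular,
\[
\sqrt{\beta J}\,H^{1/2}(\theta^J_\infty-x_*)\ \Longrightarrow\ \xi+\Psi_\infty z ,
\]
where $\xi\sim\mathcal N(0,I)$ is independent of $\Psi_\infty$, and $\Psi_\infty^\top\Psi_\infty$ has the standard Wishart law with $d+2$ degrees of freedom.
\item[(iii)] With $\kappa:=1+|z|^2$,
\[
\frac{2\beta J}{\kappa}\big(f(\theta^J_\infty)-f(x_*)\big)\ \Longrightarrow\ \frac1\kappa\,\mathrm{Law}(\chi^2_d)+\Big(1-\frac1\kappa\Big)\mathrm{Law}(\chi^2_{d+2}) .
\]
\end{enumerate}
\end{theorem}

The rate in (i) is optimal, because the average there tends to $|\theta^J_\infty-x_*|^2$ in probability as $t\to\infty$. The term $\xi$ in (ii) corresponds to the Laplace approximation of $e^{-\beta Jf}$, so the swarm anneals itself down to the temperature $1/(\beta J)$ and no further. The term $\Psi_\infty z$ is a permanent memory of the initial law. For $d=1$ it is $z$ times a $\chi_3$ variable.

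By (iii), the limit law of $2\beta J(f(\theta^J_\infty)-f(x_*))$ has mean $d+(d+2)|z|^2$. For a quadratic cost and Gaussian $\rho_0$ this does not involve the condition number. It is quadratic in the dimension if $x_*$ is a typical point of $\rho_0$, since then $|z|^2$ is about $d$.

The proof of Theorem~\ref{thm:main} has four steps.
\begin{enumerate}
\item Near $x_*$ we have $M\approx m-Sm$ and $C\approx S-S^2$, up to the third and fourth cumulants of the swarm (Lemma~\ref{lem:expansion}). These cumulants remain small (Lemma~\ref{lem:cumulants}).
\item A synchronous coupling keeps the relative error of order $\sqrt{(1+t)/J}$ (Proposition~\ref{prop:early}).
\item From time $\varepsilon J$ on, a supermartingale controls the swarm forever. The limit points of $(u^J,c^J)$ solve a stochastic Riccati system (Proposition~\ref{prop:late}).
\item Step 2 provides an entrance condition at $\tau=0$, under which this system has the unique solution \eqref{eq:explicit} (Lemma~\ref{lem:limit}).
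\end{enumerate}

\subsection{Moment Estimates}\label{sec:normal}
We change variables by $x\mapsto\Gamma(x-x_*)$ and subtract a constant from $\varphi$, so that
\[
x_*=0,\qquad\varphi(0)=0,\qquad\nabla\varphi(0)=0,\qquad\nabla^2\varphi(0)=I,\qquad\Gamma=I .
\]
Equations \eqref{eq:cbs} and \eqref{eq:mf} keep their form, except that $\sqrt C$ is replaced by $\sigma(C):=\Gamma_0(\Gamma_0^{-1}C\Gamma_0^{-1})^{1/2}$, where $\Gamma_0$ is the original $\Gamma$. We only use that $\sigma(C)\sigma(C)^\top=C$ and that, by Lemma~\ref{lem:sqrt},
\begin{equation}\label{eq:sigma}
|\sigma(C)-\sigma(\bar C)|^2\lesssim|\bar C^{-1}|\,|C-\bar C|^2 .
\end{equation}
Let $\psi:=1-e^{-\varphi}$ and $\psi_3:=\psi-|x|^2/2$. The assumptions give, on all of $\R^d$,
\begin{equation}\label{eq:psi}
|\nabla^2\varphi(x)-I|\lesssim|x|,\qquad|\nabla\psi(x)|\lesssim\min(1,|x|),\qquad|\nabla\psi_3(x)|\lesssim|x|^2 .
\end{equation}
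Consider a measure $\rho$ with mean $m$ and covariance $S$. Write $\rho(h):=\int h\,\dd\rho$ and $y:=x-m$, and let $Z:=1-\rho(\psi)$. Jensen's inequality gives $Z\ge\exp(-K\rho(|x|^2))$. With covariances taken under $\rho$,
\begin{equation}\label{eq:identity}
\Mb(\rho)=m-\frac{\Cov(y,\psi)}Z,\qquad
\Cb(\rho)=S-\frac{\Cov(y^{\otimes2},\psi)}Z-\frac{\Cov(y,\psi)^{\otimes2}}{Z^2}.
\end{equation}
Let $k_3,k_4$ be the third and fourth cumulant tensors of $\rho$. We write $\Tr k_n$ for the contraction of two indices and $k_3[m]$ for the contraction with $m$. Define remainders $R_i(\rho)$ and $r_i(\rho)$ by
\begin{equation}\label{eq:expansion}
\begin{aligned}
\Mb(\rho)&=m-Sm+R_1,\qquad& R_1&=-\tfrac12\Tr k_3+r_1,\\
\Cb(\rho)&=S-S^2+R_2,& R_2&=-k_3[m]-\tfrac12\Tr k_4+r_2 .
\end{aligned}
\end{equation}
Finally, let $\cT$ be the finite family consisting of the monomials $x^\alpha$ with $1\le|\alpha|\le4$, of degree $|\alpha|$, and the functions $x^\alpha\psi_3$ with $|\alpha|\le2$, to which we assign the degree $|\alpha|+3$. Each $h\in\cT$ satisfies $|h|\lesssim|x|^{\deg h}$ and $|\nabla h|\lesssim|x|^{\deg h-1}$.

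\begin{lemma}\label{lem:expansion}
The following bounds hold with constants depending on $a>0$.
\begin{enumerate}
\item[(i)] If $\rho(|x|^2)\le a$, then $\Cb(\rho)\preceq KS$ and $|\Mb(\rho)|^2\lesssim\rho(|x|^2)$. With $\eta:=\rho(|y|^5)^{1/5}$,
\[
|r_1|\lesssim(|m|+\eta)^2\eta^2,\qquad|r_2|\lesssim(|m|+\eta)^2\eta^3 .
\]
\item[(ii)] If $0<\varepsilon\le1$ and $\rho(|x|^5),\rho'(|x|^5)\le a\varepsilon^5$, then
\[
|r_1(\rho)-r_1(\rho')|+\varepsilon^{-1}|r_2(\rho)-r_2(\rho')|\lesssim\varepsilon^3\sum_{h\in\cT}\varepsilon^{1-\deg h}|\rho(h)-\rho'(h)| .
\]
\end{enumerate}
\end{lemma}

Write $k_n(t)$ for the cumulants of $\rho^J_t$. They relax at a rate of order one, whatever the weights do.

\begin{lemma}\label{lem:cumulants}
Let $t_0\ge0$, $a>0$ and $p\ge6$. Let $\omega$ be a positive deterministic function with $\omega(r)\le ae^{(t-r)/2}\omega(t)$ for $t_0\le r\le t$. Let $\zeta\ge t_0$ be a stopping time such that $\Tr C_t\le a\omega(t)^2$ on $[t_0,\zeta)$ and $\E[\rho^J_{t_0}(|y|^p);t_0<\zeta]\le a\omega(t_0)^p$. Then, for $t\ge t_0$ and $n=3,4$,
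\[
\E\big[\rho^J_t(|y|^p);t<\zeta\big]\lesssim\omega(t)^p,\qquad
\E\big[|k_n(t)-e^{-n(t-t_0)}k_n(t_0)|^2;t<\zeta\big]\lesssim\frac{\omega(t)^{2n}}J ,
\]
with constants depending only on $a$, $p$ and $d$.
\end{lemma}

\subsection{Coupling up to times of order $J$}
Let $D_t^2:=\frac1J\sum_j|\theta^j_t-\bar\theta^j_t|^2$. A Lipschitz constant of order $1/t$ in Gr\"onwall's inequality would cost a power of $J$ by time $J$. The expansion \eqref{eq:expansion} avoids this loss, because its leading terms are dissipative and the remainders $r_i$ have Lipschitz constants that are integrable in time.

\begin{proposition}\label{prop:early}
There is a stopping time $\zeta$ such that $\rho^J_t(|x|^8)\lesssim(1+t)^{-4}$ for $t<\zeta$, and such that for all $t\le J$
\[
\P(\zeta\le t)\lesssim\frac{1+t}J,\qquad
\E\big[D_t^2+|m_t-\bar m_t|^2+(1+t)|S_t-\bar S_t|^2;\,t<\zeta\big]\lesssim\frac1J .
\]
\end{proposition}

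\subsection{Tightness of the rescaled moments}
Inserting \eqref{eq:expansion} into \eqref{eq:moments} and dropping the remainders leads to the system
\begin{equation}\label{eq:limit}
\dd u=-cu\,\dd\tau+\sqrt{2c}\,\dd B,\qquad
\dd c=-2(c+c^2)\,\dd\tau+\sqrt2\,\sqrt c\,(\dd G+\dd G^\top)\sqrt c .
\end{equation}
By a solution on $(0,\infty)$ we mean a continuous process with $c\succeq0$ that solves the associated martingale problem on every interval $[\varepsilon,\infty)$.

\begin{proposition}\label{prop:late}
There is $K$ such that for all $\varepsilon\in(0,1]$ and $\Lambda>0$
\begin{equation}\label{eq:late}
\limsup_{J\to\infty}\P\Big(\sup_{\tau\ge\varepsilon}\big(|u^J_\tau|^2+2e^\tau\Tr c^J_\tau\big)>\Lambda\Big)\le K\Big(\varepsilon+\frac1{\varepsilon\Lambda}\Big).
\end{equation}
The processes $(u^J,c^J)$ are tight on $(0,\infty]$, and every limit point solves \eqref{eq:limit} on $(0,\infty)$.
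\end{proposition}

\subsection{Properties of the limiting SDE}
\begin{lemma}\label{lem:limit}
The process \eqref{eq:explicit} is well defined and extends continuously to $\tau=\infty$. It is the unique solution in law of \eqref{eq:limit} on $(0,\infty)$ such that
\begin{equation}\label{eq:entrance}
(\sqrt{2\tau}\,u_\tau,\ 2\tau c_\tau)\to(z,I)\quad\text{in probability as }\tau\to0 .
\end{equation}
Moreover $u_\infty=\xi+\Psi_\infty z$, with $\xi$ and $\Psi_\infty$ as in Theorem~\ref{thm:main}(ii).
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We may assume $R\ge1$. Put $\varepsilon=1/R$. For $t\le\varepsilon J$, Proposition~\ref{prop:early} gives $\P(JD_t^2>R^2)\lesssim\varepsilon+J^{-1}+R^{-2}$. For $t=J\tau\ge\varepsilon J$ we use
\[
JD_t^2\le2\big(|u^J_\tau|^2+\Tr c^J_\tau\big)+2\sum_{j=1}^J|\bar\theta^j_t|^2 .
\]
The last sum has expectation at most $K/\varepsilon$ by Lemma~\ref{lem:mf}. Together with \eqref{eq:late} for $\Lambda=R^2/4$, this bounds the probability by $K(\varepsilon+\varepsilon^{-1}R^{-2})+o(1)$, uniformly in $t\ge\varepsilon J$.

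(ii) For $t=J\tau$ we have $(\sqrt{2\tau}\,u^J_\tau,2\tau c^J_\tau)=(\sqrt{2t}\,m_t,2tS_t)$. By Lemma~\ref{lem:mf} and Proposition~\ref{prop:early}, for $\tau\le1$ and $\delta>0$,
\[
\limsup_{J\to\infty}\P\big(|\sqrt{2\tau}\,u^J_\tau-z|+|2\tau c^J_\tau-I|>\delta\big)\lesssim\tau(1+\delta^{-2}).
\]
Hence every limit point in Proposition~\ref{prop:late} satisfies \eqref{eq:entrance}, and Lemma~\ref{lem:limit} identifies it. The second claim follows because $u^J_\infty=\sqrt J\theta^J_\infty$.

(iii) By Taylor's formula, $2J\varphi(\theta^J_\infty)\Longrightarrow|\xi+\Psi_\infty z|^2$. The Wishart law gives $|\Psi_\infty z|^2\sim|z|^2\chi^2_{d+2}$. Thus, for $p>0$,
\begin{align*}
\E e^{-p|\xi+\Psi_\infty z|^2}
&=(1+2p)^{-d/2}\,\E\exp\Big(-\frac{p|\Psi_\infty z|^2}{1+2p}\Big)
=\frac{1+2p}{(1+2\kappa p)^{(d+2)/2}}\\
&=\frac1\kappa(1+2\kappa p)^{-d/2}+\Big(1-\frac1\kappa\Big)(1+2\kappa p)^{-(d+2)/2}.
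\end{align*}
This is the Laplace transform of $\kappa$ times a variable with the stated mixture law.
\end{proof}

\section{Conclusion}
Whether the finite CBS system reaches consensus is decided by the sign of $\lambda-1+3/J$ alone. The optimizer follows its mean field limit with small relative error as long as $t\ll J$. It then freezes at distance of order $J^{-1/2}$ from the minimizer, with a limit law that is universal up to the vector $z$. The results concern continuous time and fixed $d$ and $\beta$, and Theorem~\ref{thm:main} does not assert convergence of moments. Theorem~\ref{thm:threshold}(ii) excludes collapse to a point, but not collapse onto an affine subspace of positive dimension.

\appendix
\section{Proofs of Section~\ref{sec:finite}}\label{app:A}
We write $\varphi_j:=\varphi(\theta^j)$, $\nabla\varphi_j:=\nabla\varphi(\theta^j)$, $w_j:=e^{-\varphi_j}/\sum_ke^{-\varphi_k}$ and $|v|_C^2:=v^\top Cv$. The generator of \eqref{eq:cbs} is
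\[
\cL=\sum_j\big(-(\theta^j-M)\cdot\nabla_j+\lambda^{-1}\Tr(C\nabla_j^2)\big).
\]
Since $w_j\le1$, we always have $|M-m|^2+\Tr C=\sum_jw_j|y^j|^2\le J\Tr S$.

\subsection{Proofs of preliminary results}
\begin{proof}[Proof of Lemma~\ref{lem:recurrence}]
The function $F:=-\log\sum_je^{-\varphi_j}$ is bounded from below, and
\[
\cL F=-\Pi+\frac1\lambda\sum_jw_j\Tr(C\nabla^2\varphi_j)-\frac1\lambda\sum_jw_j(1-w_j)|\nabla\varphi_j|_C^2,
\qquad\Pi:=\sum_jw_j(\theta^j-M)\cdot\nabla\varphi_j .
\]
We write the weighted covariances as sums over pairs:
\[
C=\sum_{j<k}w_jw_k(\theta^j-\theta^k)^{\otimes2},\qquad
\Pi=\sum_{j<k}\Pi_{jk},\qquad\Pi_{jk}:=w_jw_k(\theta^j-\theta^k)\cdot(\nabla\varphi_j-\nabla\varphi_k).
\]
Assumption~\ref{asp:cost} gives $\Pi\ge\beta(\ell\Tr C-b)$. Keeping only the pair $(j,k)$ in $C$ for the second inequality below, we find
\begin{align*}
\sum_jw_j(1-w_j)|\nabla\varphi_j|_C^2&=\sum_{j<k}w_jw_k\big(|\nabla\varphi_j|_C^2+|\nabla\varphi_k|_C^2\big)\\
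&\ge\frac12\sum_{j<k}w_jw_k|\nabla\varphi_j-\nabla\varphi_k|_C^2\ge\frac12\sum_{j<k}\Pi_{jk}^2\ge\frac{\Pi^2}{J^2}.
\end{align*}
Since the Hessian is bounded, it follows that
\begin{equation}\label{eq:LF}
\cL F\le K-K^{-1}(\Tr C)^2 .
\end{equation}

Next let $U_1:=\sum_{j<k}|\theta^j-\theta^k|^4$ and $U_2:=\sum_{j<k}(\varphi_j-\varphi_k)^2$. The difference $\theta^j-\theta^k$ has drift $-(\theta^j-\theta^k)$, so
\begin{equation}\label{eq:LU1}
\cL U_1\le-4U_1+KU_1^{1/2}\Tr C\le-U_1+K(\Tr C)^2 .
\end{equation}
Taylor's formula at $\theta^j$ gives
\[
\cL\varphi_j=\varphi(M)-\varphi_j+O(U_1^{1/2}),\qquad
\nabla\varphi_j\cdot(\theta^k-\theta^j)=\varphi_k-\varphi_j+O(U_1^{1/2}).
\]
Now $|\nabla\varphi_j|_C^2$ is the variance of $k\mapsto\nabla\varphi_j\cdot\theta^k$ under the weights $w_k$. The variance of $k\mapsto\varphi_k$ under these weights is at most $\sum_ka_k^2e^{-a_k}\le J$, where $a_k:=\varphi_k-\min_i\varphi_i$. Hence $|\nabla\varphi_j|_C^2\lesssim1+U_1$, and therefore
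\begin{equation}\label{eq:LU2}
\cL U_2\le-U_2+K(1+U_1).
\end{equation}
By \eqref{eq:LF}--\eqref{eq:LU2} there are $K_1,K_2>0$ with $\cL(U_2+K_1U_1+K_2F)\le K-U_1-U_2$. It\^o's formula and localization yield $\E\int_0^t(U_1+U_2)\,\dd r\le K(\theta_0)+Kt$. By Fatou's lemma applied to the time averages, $\liminf_t(U_1+U_2)<\infty$ almost surely. Finally, Taylor's formula at $m$ gives $Q\lesssim1+U_1+U_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chance}]
Let $v_0:=\nabla\varphi(m_0)$ and let $v_1,\dots,v_d$ be the standard basis. Put $\nu_i:=v_i^\top Sv_i$ and $q:=\sum_{i=0}^d\nu_i$, so that $q=Q(\theta_0)$ at time zero. Since the Hessian is bounded,
\begin{equation}\label{eq:osc}
\osc\lesssim\sqrt q+q\quad\text{and}\quad Q\lesssim q\qquad\text{whenever }|m-m_0|\le1 .
\end{equation}
Here and in the rest of the proof, constants do not depend on $\theta_0$.

\textbf{1.} \emph{There is $q_*>0$ such that $h\ge1/2$ on $\{Q\le q_*\}$.} By \eqref{eq:lognu}, if $\nu_i>0$ then
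\[
\cL\nu_i^p=2p\,\nu_i^p\Big(-1+\frac{r_i}\lambda\Big(1-\frac{3-2p}J\Big)\Big),\qquad r_i\in[e^{-\osc},e^{\osc}].
\]
Let $U:=\sum_i\nu_i^p$. As $\lambda>1-3/J$, by \eqref{eq:osc} we can choose $p\in(0,1/2]$, $\delta\in(0,1]$ and $\gamma>0$ such that $\cL U\le-\gamma U$ up to the exit time $\zeta$ from $\{U<\delta,\ |m-m_0|<1\}$. Thus $e^{\gamma(t\wedge\zeta)}U_{t\wedge\zeta}$ is a nonnegative supermartingale. Before $\zeta$ we have $q\le\sqrt q\le U$, so
\[
\E\int_0^\zeta\big(|M-m|+\Tr C\big)\dd t\lesssim U_0 .
\]
The maximal inequalities for $U$ and $N^m$, and Markov's inequality for the drift of $m$, give $\P(\zeta<\infty)\lesssim U_0\lesssim Q(\theta_0)^p$. On $\{\zeta=\infty\}$, almost surely $S_t\to0$ and $m_t$ converges. This proves the claim.

\textbf{2.} \emph{If $Q(\theta_0)\le R$, then $\P(Q(\theta_1)\le q_*)$ is bounded from below.} Let $\zeta$ now be the minimum of $2$ and the exit time from $\{q<8R,\ |m-m_0|<1\}$. Before $\zeta$, $\osc$ is bounded in terms of $R$. We add the drift $-\Lambda y^j$ to particle $j$ up to time $\zeta$. By \eqref{eq:compare}, $y^j$ lies in the range of $C$, and the pseudoinverse $C^+$ satisfies
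\[
\sum_j(y^j)^\top C^+y^j=J\Tr(C^+S)\le Jd\,e^{\osc}.
\]
So Girsanov's theorem realizes this drift under a measure $\P'$ with $\E(\dd\P'/\dd\P)^2\le K(R,\Lambda)$.

Under $\P'$ the equation for $m$ is unchanged, and $S$ has the additional drift $-2\Lambda S$. For $\Lambda$ large in terms of $R$, the process $e^{\Lambda(t\wedge\zeta)}q_{t\wedge\zeta}$ is therefore a $\P'$-supermartingale. Hence $q$ reaches $8R$ by time $\zeta$ with $\P'$-probability at most $1/8$, and $\E'[q_t;t<\zeta]\le Re^{-\Lambda t}$. The latter bound gives
\[
\E'\int_0^\zeta\big(|M-m|+\Tr C\big)\dd t\le K(R)/\Lambda .
\]
With \eqref{eq:osc} we can thus fix $\Lambda=\Lambda(R)$ such that $\P'(\zeta>1,\,Q(\theta_1)\le q_*)\ge1/2$. The Cauchy--Schwarz inequality yields $\P(Q(\theta_1)\le q_*)\ge1/(4K(R,\Lambda))$. Step 1 and the Markov property finish the proof.
\end{proof}

\subsection{Proof of the main result}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
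(i) By the Markov property and L\'evy's zero-one law, $h(\theta_t)$ converges almost surely to the indicator of consensus. Lemmas~\ref{lem:recurrence} and~\ref{lem:chance} show that $\limsup_th(\theta_t)>0$ almost surely, so consensus has probability one. Consequently $r\to1$ in \eqref{eq:lognu}, and the martingale there is $o(t)$. Each diagonal entry $\nu$ of $S$ that is not identically zero thus satisfies $t^{-1}\log\nu_t\to-2+2\lambda^{-1}(1-3/J)$. The rate follows, since $\Tr S$ is comparable to $\max_{j,k}|\theta^j-\theta^k|^2$.

(ii) Let $q:=\Tr S$, which stays positive, and fix $R\in\mathbb N$. On $\{|m|<R,\ q<1\}$ we have $\osc\le K_R\sqrt q$. By \eqref{eq:compare}, $e^{-\osc}q^2/d\le\Tr(CS)\le q\Tr C$. Hence \eqref{eq:moments} and $\lambda\le1-3/J$ give
\begin{align*}
\cL\log q&\ge-2+\frac2\lambda\Big(1-\frac3J\Big)\frac{\Tr C}q\ge-2+2e^{-\osc}\ge-2K_R\sqrt q,\\
\cL\sqrt q&=\sqrt q\,\Big(\frac12\cL\log q+\frac{\Tr(CS)}{\lambda Jq^2}\Big)\ge\sqrt q\,\Big(\frac{e^{-\osc}}{\lambda Jd}-K_R\sqrt q\Big).
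\end{align*}
So there are $a,\delta>0$ such that $\cL(\log q+a\sqrt q)\ge0$ on $O_R:=\{|m|<R,\ 0<q<\delta\}$. Start at an integer time $n$ and stop upon leaving $O_R$. Then $\log q+a\sqrt q$ is a local submartingale that is bounded from above, and so it has a finite limit almost surely. On the event of consensus, there are $R$ and $n$ such that the swarm stays in $O_R$ from time $n$ on while $\log q\to-\infty$. This event is therefore null.
\end{proof}

\section{Proofs of Section~\ref{sec:mfl}}\label{app:B}
Unless stated otherwise we use the coordinates of Section~\ref{sec:normal}. We abbreviate $s:=1+t$. Solving \eqref{eq:mf} as a linear equation gives
\begin{equation}\label{eq:duhamel}
\bar\theta_t-\bar m_t=e^{-t}(\bar\theta_0-\bar m_0)+(\text{an independent centered Gaussian vector}),
\end{equation}
together with $\bar m'=\bar M-\bar m$ and $\bar S'=2(\bar C-\bar S)$. In particular $\bar S_t\succeq e^{-2t}\bar S_0$, and $\bar k_n(t)=e^{-nt}\bar k_n(0)$ for $n=3,4$.

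For a Gaussian measure $\gamma=\mathcal N(m,S)$ let $F(m,S):=-\log\gamma(e^{-\varphi})$, and let $\nabla F$ and $\nabla^2F$ be its derivatives in $m$. Differentiating either the Gaussian density or the translated integrand, we obtain
\begin{equation}\label{eq:gauss}
\begin{aligned}
\Mb(\gamma)&=m-S\nabla F,&\nabla F&=L_\beta\gamma(\nabla\varphi),\\
\Cb(\gamma)&=S-S\,\nabla^2F\,S,\qquad&\nabla^2F&=L_\beta\gamma(\nabla^2\varphi)-\Cov_{L_\beta\gamma}(\nabla\varphi).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mf}]
We drop the bars. By \eqref{eq:duhamel} and $S_0\succ0$, for each $p$,
\begin{equation}\label{eq:equiv}
\|v\cdot(\theta_t-m_t)\|_{L^p}^2\lesssim v^\top S_tv\qquad\text{for all }v\in\R^d .
\end{equation}
Moreover $\Var_{\rho_t}(\psi)\lesssim\Tr S_t\to0$. Hence \eqref{eq:identity} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
|v^\top(C_t-S_t)v|\le o(1)\,v^\top S_tv\qquad\text{uniformly in }v .
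\end{equation}
Since $S'=2(C-S)$, this implies $|S_t^{-1}|\le e^{o(t)}$.

By \eqref{eq:duhamel}, the Wasserstein-1 distance between $\rho_t$ and $\gamma_t:=\mathcal N(m_t,S_t)$ is $O(e^{-t})$. The functions $x^\alpha e^{-\varphi}$ are Lipschitz, so $\Mb$ and $\Cb$ differ by $O(e^{-t})$ on these two measures. Let $\varepsilon_t^2:=|m_t|^2+\Tr S_t$, which tends to zero. By \eqref{eq:psi} and \eqref{eq:gauss}, $\nabla F=m+O(\varepsilon^2)$ and $\nabla^2F=I+O(\varepsilon)$. Therefore
\[
(S^{-1})'=2I+O(\varepsilon+e^{-t/2}),\qquad m'=-Sm+O(|S|\varepsilon^2+e^{-t}).
\]
The first equation gives $2tS_t\to I$. The second then reads $m'=-\frac1{2t}(I+o(1))m+O(t^{-2})$, so $\varepsilon_t=O(t^{-1/3})$. Using this in both equations, we get $S=\frac1{2t}I+O(t^{-4/3})$ and $(\sqrt t\,m)'=O(t^{-7/6})$. Hence $z$ exists.

The moment bounds now follow from \eqref{eq:equiv}. The bound on $C_t^{-1}$ follows from \eqref{eq:CS} for large $t$. On bounded intervals it holds because $C_t$ is continuous and positive definite.
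\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sufficient}]
Here we do not rescale, and only arrange $x_*=0$ and $f(0)=0$. We again drop the bars. The law $\rho_t$ is Gaussian, so $m'=-S\nabla F$ and $(S^{-1})'=2\nabla^2F$. The heat equation gives $\partial_SF=\frac12(\nabla^2F-(\nabla F)^{\otimes2})$, whence
\begin{equation}\label{eq:dissipation}
\frac{\dd}{\dd t}F(m_t,S_t)=-(\nabla F)^\top C\,\nabla F-|S^{1/2}\,\nabla^2F\,S^{1/2}|^2\le0 .
\end{equation}
Thus $\rho_t(e^{-\varphi})\ge e^{-F_0}$, where $F_0:=F(m_0,S_0)$. It follows that $M_t$ and $C_t$ are bounded, and then so are $m_t$ and $S_t$.

We claim that $\nabla^2F\succeq K^{-1}I$ along the solution. If $\nabla^2f\succeq\ell_0I$ with $\ell_0>0$, Theorem~\ref{thm:BL} gives $C\preceq(S^{-1}+\beta\ell_0I)^{-1}$. By \eqref{eq:gauss} this means
\begin{equation}\label{eq:convexF}
\nabla^2F\succeq\big(S+(\beta\ell_0)^{-1}I\big)^{-1},
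\end{equation}
and the claim follows. In general, interpolate between $f$ and its second order Taylor polynomial at $0$ by a cutoff at a small scale. This gives a strongly convex $\tilde f$ with bounded Hessian which equals $f$ on a ball around $0$. Outside this ball, $f$ and $\tilde f$ are at least $K^{-1}(1+|x|^2)$. By the Laplace principle, $F_0=o(\beta)$. So the complement of the ball contributes an amount exponentially small in $\beta$, uniformly in $t$, to all the weighted integrals in \eqref{eq:gauss}, for $f$ as well as for $\tilde f$. Consequently $C_t$ and $S_t$ are bounded uniformly in $t$ and large $\beta$, and $\nabla^2F-\nabla^2\tilde F\to0$ uniformly along the solution as $\beta\to\infty$. The claim follows from \eqref{eq:convexF} for $\tilde F$.

By \eqref{eq:gauss}, $\nabla^2F$ is also bounded from above. Hence all eigenvalues of $S_t$ and $C_t$ are of order $1/t$ for large $t$. Since $F\ge0$, \eqref{eq:dissipation} forces $\liminf_t|\nabla F|=0$. As $S_t\to0$, we have $F-\varphi(m_t)\to0$ and $\nabla F-\nabla\varphi(m_t)\to0$. So $\lim_tF/\beta$ is a critical value of $f$, and it is at most $F_0/\beta$. If $f$ is strongly convex, or if $\beta$ is large, the only such value is $0$. Thus $f(m_t)\to0$ and $m_t\to0$.

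For quadratic $f$, the function $F(\cdot,S)$ is quadratic and even, so $\nabla F=\nabla^2F\,m$. Then $(m^\top S^{-1}m)'=0$, and $m^\top S^{-1}m\to|z|^2$ by Lemma~\ref{lem:mf}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
In both parts $Z$ is bounded from below, so $L_\beta\rho\le K\rho$. This gives the bounds on $\Cb$ and $\Mb$. We have
\[
\Cov(y,|x|^2/2)=Sm+\tfrac12\Tr k_3,\qquad\Cov(y^{\otimes2},|x|^2/2)=S^2+k_3[m]+\tfrac12\Tr k_4 .
\]
With $1/Z=1+\rho(\psi)/Z$, the identities \eqref{eq:identity} become
\begin{align*}
r_1&=-\Cov(y,\psi_3)-\frac{\rho(\psi)}Z\Cov(y,\psi),\\
r_2&=-\Cov(y^{\otimes2},\psi_3)-\frac{\rho(\psi)}Z\Cov(y^{\otimes2},\psi)-\frac{\Cov(y,\psi)^{\otimes2}}{Z^2}.
\end{align*}
(i) Subtract $\psi_3(m)$ and $\psi(m)$ inside the covariances. For $k=1,2$, \eqref{eq:psi} and H\"older's inequality give
\[
|\Cov(y^{\otimes k},\psi_3)|\lesssim(|m|+\eta)^2\eta^{k+1},\qquad|\Cov(y^{\otimes k},\psi)|\lesssim\min(1,|m|+\eta)\,\eta^{k+1}.
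\]
Also $|\rho(\psi)|\lesssim(|m|+\eta)^2$. The claim follows.

(ii) The quantity $Z$ and the entries of $Zr_1$ and $Z^2r_2$ are polynomials in the variables $\rho(h)$, $h\in\cT$. Give $\rho(h)$ the degree of $h$. Then all monomials of $Zr_1$ have degree at least $4$, and those of $Z^2r_2$ have degree at least $5$. So $Z$, $\varepsilon^{-4}Zr_1$ and $\varepsilon^{-5}Z^2r_2$ are polynomials with bounded coefficients in the bounded variables $\varepsilon^{-\deg h}\rho(h)$. They are therefore bounded and Lipschitz in these variables, uniformly in $\varepsilon$. Dividing by $Z$ and $Z^2$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cumulants}]
With $\hat W:=\frac1J\sum_jW^j$, we have on $\{t<\zeta\}$
\[
y^j_t=e^{-(t-t_0)}y^j_{t_0}+\sqrt2\int_{t_0}^te^{-(t-r)}\mathbf 1_{\{r<\zeta\}}\,\sigma(C_r)\,\dd(W^j-\hat W)_r .
\]
The first bound follows from the Burkholder--Davis--Gundy inequality and the condition on $\omega$.

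By polarization, it suffices to prove the second bound for $k_n^v:=k_n(v,\dots,v)$ with $|v|=1$. Let $\mu_n:=\frac1J\sum_j(v\cdot y^j)^n$ and $\gamma:=v^\top Cv$. For $n\ge2$, It\^o's formula gives
\[
\dd\mu_n=\big(-n\mu_n+n(n-1)(1-\tfrac1J)\gamma\mu_{n-2}\big)\dd t+\dd N_n,\qquad
\dd\langle N_n\rangle=\frac{2n^2\gamma}J(\mu_{2n-2}-\mu_{n-1}^2)\,\dd t .
\]
Since $\mu_1=0$, $k^v_3=\mu_3$ and $k^v_4=\mu_4-3\mu_2^2$, we obtain
\[
\dd k^v_3=-3k^v_3\,\dd t+\dd N_3,\qquad
\dd k^v_4=\Big(-4k^v_4-\frac{24}J\gamma\mu_2\Big)\dd t+\dd N_4-6\mu_2\,\dd N_2 .
\]
By the first bound, the martingale part of $k^v_n$ has a bracket density whose expectation on $\{t<\zeta\}$ is at most $K\omega(t)^{2n}/J$. The term $24\gamma\mu_2/J$ has $L^2$ norm at most $K\omega(t)^4/J$ on this event. Variation of constants and It\^o's isometry finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:early}]
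A prefix $\delta$ denotes the difference between a quantity for $\rho^J_t$ and the same quantity for $\bar\rho_t$. Let
\[
P_t:=s^4\avg\big(|\theta^j_t|^8+|\bar\theta^j_t|^8\big),\qquad
\zeta:=\inf\big\{t\ge0:\ s|\delta m|^2+s^2|\delta S|^2\ge1\ \text{ or }\ P_t\ge K_0\big\},
\]
with $K_0$ chosen below. We consider times $t\le J$.

\textbf{1.} \emph{Eighth moments.} Before $\zeta$, Lemmas~\ref{lem:mf} and~\ref{lem:expansion}(i) give
\[
|m|^2+\Tr S+|M|^2+\Tr C\lesssim1/s
\]
with a constant independent of $K_0$. The same holds for the barred quantities. By Young's inequality the drift of $|\theta^j|^8$ is at most $-6|\theta^j|^8+Ks^{-4}$, and likewise for $\bar\theta^j$. Hence $\dd P\le(-2P+K_1)\dd t+\dd N$, with $K_1$ independent of $K_0$. Integrating by parts, we get $P_t\le P_0+K_1+2\sup_{r\le t}|N_r|$ for $t\le\zeta$. Moreover
\[
\dd\langle N\rangle\lesssim\frac{s^7}J\,\avg\big(|\theta^j|^{14}+|\bar\theta^j|^{14}\big)\,\dd t .
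\]
Lemma~\ref{lem:cumulants} applies with $t_0=0$, $\omega=s^{-1/2}$ and $p=14$. Together with Lemma~\ref{lem:mf} it yields $\E\langle N\rangle_{t\wedge\zeta}\lesssim t/J$. Take $K_0:=\E P_0+K_1+4$. The inequalities of Chebyshev and Doob give
\begin{equation}\label{eq:exitP}
\P(P_{t\wedge\zeta}\ge K_0)\lesssim s/J .
\end{equation}

\textbf{2.} \emph{Remainders.} Let $\cE:=|\delta R_1|+\sqrt s\,|\delta R_2|$ and
\[
\chi_t:=\sum_{h\in\cT}s^{(\deg h-1)/2}\Big|\avg h(\bar\theta^j_t)-\bar\rho_t(h)\Big| .
\]
By independence and Lemma~\ref{lem:mf}, $\E\chi_t^2\lesssim1/J$. Since $2(\deg h-1)\le8$, the Cauchy--Schwarz inequality and $P_t<K_0$ give
\[
s^{(\deg h-1)/2}|\rho^J_t(h)-\bar\rho_t(h)|\lesssim D_t+\chi_t\qquad\text{for }h\in\cT,\ t<\zeta .
\]
In particular $|\delta m|\lesssim D+\chi$. We apply Lemma~\ref{lem:expansion}(ii) with $\varepsilon=s^{-1/2}$, and use $\delta(k_3[m])=(\delta k_3)[m]+\bar k_3[\delta m]$ with $|\bar k_3|\lesssim e^{-3t}$. Before $\zeta$ this gives
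\[
\cE\lesssim s^{-3/2}(D+\chi)+|\delta k_3|+\sqrt s\,|\delta k_4| .
\]
Cumulants are polynomials in the moments, so $\E|\delta k_n(0)|^2\lesssim1/J$. By Lemma~\ref{lem:cumulants}, $\E[|\delta k_n|^2;t<\zeta]\lesssim s^{-n}/J$. With $w(t):=\E[D_t^2;t<\zeta]$ we conclude that
\begin{equation}\label{eq:E}
\E[\cE_t^2;t<\zeta]\lesssim s^{-3}\big(w(t)+1/J\big).
\end{equation}

\textbf{3.} \emph{Stability.} By \eqref{eq:moments} and \eqref{eq:expansion},
\begin{align*}
\dd\,\delta m&=\big(-\bar S\,\delta m-\delta S\,m+\delta R_1\big)\dd t+\dd N^m,\\
\dd\,\delta S&=\big(-2(S^2-\bar S^2)+2\delta R_2-2C/J\big)\dd t+\dd N^S .
\end{align*}
Before $\zeta$, the bracket densities of $N^m$ and $N^S$ are $O(1/(Js))$ and $O(1/(Js^2))$. For $t$ larger than some $T_0$ we have $\bar S\succeq\frac2{5s}I$. Then
\begin{align*}
\Tr\big(\delta S\,(S^2-\bar S^2)\big)=\Tr\big((\delta S)^2(S+\bar S)\big)&\ge\frac2{5s}|\delta S|^2,\\
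-2\,\delta m\cdot(\bar S\,\delta m+\delta S\,m)&\le-\frac1{2s}|\delta m|^2+K_2|\delta S|^2 .
\end{align*}
Let $V:=|\delta m|^2+(1+10K_2)s|\delta S|^2$. These terms and the derivative of $s$ contribute at most $-V/(2s)$ to the drift of $V$ when $t\ge T_0$, and at most $KV$ when $t\le T_0$. The other terms contribute at most $K\sqrt V(\cE+s^{-1/2}J^{-1})+K/(Js)$. By Young's inequality and $s\le2J$, before $\zeta$,
\begin{equation}\label{eq:V}
\dd V\le\Big(-\frac V{4s}+Ks^{-3/2}V+Ks^{3/2}\cE^2+\frac K{Js}\Big)\dd t+\dd N .
\end{equation}
Next, \eqref{eq:expansion} gives $|\delta M|+\sqrt s\,|\delta C|\lesssim\sqrt V+\cE$. By \eqref{eq:sigma} and Lemma~\ref{lem:mf},
\begin{equation}\label{eq:D}
\dd D^2\le\big(-D^2+KV+K\cE^2\big)\dd t+\dd N .
\end{equation}
Let $v(t):=\E[V_t;t<\zeta]$ and $\Theta(t):=J^{-1}+\int_0^t(1+r)^{-3/2}(v+w)(r)\,\dd r$, and note that $\E V_0\lesssim1/J$. We integrate \eqref{eq:V} with the factor $s^{1/4}$ up to $t\wedge\zeta$, take expectations and use \eqref{eq:E}. Since $s^{-1/4}\int_0^t(1+r)^{-3/4}\dd r\le4$, this gives $v\lesssim\Theta$. Treating \eqref{eq:D} in the same way with the factor $e^t$ gives $w\lesssim\Theta$. The weight $(1+r)^{-3/2}$ is integrable, so Gr\"onwall's inequality yields $v+w\lesssim1/J$.

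Finally, by \eqref{eq:V} the drift of $sV$ is at most $K(V+s^{5/2}\cE^2+1/J)$, whose expectation on $\{t<\zeta\}$ is $O(1/J)$. Hence $\E(sV)_{t\wedge\zeta}\lesssim s/J$. Markov's inequality and \eqref{eq:exitP} give $\P(\zeta\le t)\lesssim s/J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:late}]
We omit the index $J$ on $u$ and $c$, and write $t=J\tau$, $t_0:=\varepsilon J$ and $X_\tau:=|u_\tau|^2+2e^\tau\Tr c_\tau$. Let $\Omega_0:=\{\zeta>t_0\}$, with $\zeta$ from Proposition~\ref{prop:early}. Then
\begin{equation}\label{eq:start}
\P(\Omega_0^c)\le K(\varepsilon+1/J),\qquad X_\varepsilon\le K/\varepsilon\ \text{ on }\Omega_0,
\end{equation}
with $K$ independent of $\varepsilon$. On $\Omega_0$ let $\zeta'$ be the first $t\ge t_0$ with $X_{t/J}\ge\Lambda$, and put $\zeta':=t_0$ on $\Omega_0^c$. Below, the constants in $\lesssim$ may depend on $\varepsilon$ and $\Lambda$.

\textbf{1.} \emph{The remainders are negligible on the whole half line.} Let $\omega(t):=J^{-1/2}e^{-\tau/2}$. On $[t_0,\zeta')$ we have $|m|\lesssim J^{-1/2}$ and, by Lemma~\ref{lem:expansion}(i), $\Tr C\lesssim\Tr S\lesssim\omega^2$. On $\Omega_0$ we have $\rho^J_{t_0}(|y|^8)\lesssim\omega(t_0)^8$. So Lemma~\ref{lem:cumulants} applies with $p=8$. With $a(t):=e^{-(t-t_0)}+J^{-1/2}$ it gives
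\[
\E[\eta_t^5;t<\zeta']\lesssim\omega(t)^5,\qquad\E[|k_n(t)|;t<\zeta']\lesssim a(t)\,\omega(t)^n ,
\]
where $\eta_t^5:=\rho^J_t(|y|^5)$. By \eqref{eq:expansion} and Lemma~\ref{lem:expansion}(i),
\[
\E[|R_1|;t<\zeta']\lesssim a(t)J^{-3/2}e^{-\tau},\qquad\E[|R_2|;t<\zeta']\lesssim a(t)J^{-2}e^{-3\tau/2}.
\]
Since $|C-S|\le|S|^2+|R_2|$, it follows that
\begin{equation}\label{eq:err}
\E\int_{t_0}^{\zeta'}\Big(\sqrt J\,|R_1|+Je^\tau|R_2|+e^\tau|C-S|\Big)\dd t\lesssim J^{-1/2}.
\end{equation}

\textbf{2.} \emph{Proof of \eqref{eq:late}.} In rescaled form, \eqref{eq:moments} reads
\begin{equation}\label{eq:rescaled}
\begin{aligned}
\dd u&=-cu\,\dd\tau+\sqrt JR_1\,\dd t+\dd N^u,\\
\dd c&=-2(c+c^2)\,\dd\tau+2\big(JR_2-(C-S)\big)\dd t+\dd N^c .
\end{aligned}
\end{equation}
Here $\langle N^u,N^c\rangle=0$ and
\[
\dd\langle N^u\rangle=2c\,\dd\tau+2(C-S)\,\dd t,\qquad
\dd\langle\Tr(EN^c)\rangle=8\Tr(EcEc)\,\dd\tau+8\Tr(E(C-S)Ec)\,\dd t .
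\]
The terms in $\dd\tau$ are exactly the drift and the brackets of \eqref{eq:limit}, and the terms in $\dd t$ are controlled by \eqref{eq:err}. The former contribute at most $(2\Tr c-2e^\tau\Tr c)\,\dd\tau\le0$ to the drift of $X$. Optional stopping gives $\Lambda\,\P(\Omega_0,\zeta'<\infty)\le\E[X_\varepsilon;\Omega_0]+o(1)$. By \eqref{eq:start},
\begin{equation}\label{eq:nostop}
\limsup_{J\to\infty}\P(\zeta'<\infty)\le K\Big(\varepsilon+\frac1{\varepsilon\Lambda}\Big)
\end{equation}
with $K$ independent of $\varepsilon$ and $\Lambda$. This implies \eqref{eq:late}.

\textbf{3.} \emph{Tightness.} On $\Omega_0$, consider $(u,c)$ from time $\varepsilon$ on, stopped at $\zeta'/J$. Its initial value is bounded. Its bracket densities with respect to $\tau$, and the $\dd\tau$ drifts in \eqref{eq:rescaled}, are $\lesssim e^{-\tau}$. The remaining drifts have total variation tending to zero in $L^1$. After the time change $\tau\mapsto1-e^{-\tau}$, Kolmogorov's criterion shows that the stopped processes are tight on $[\varepsilon,\infty]$. The right side of \eqref{eq:nostop} becomes arbitrarily small if we take first $\varepsilon$ small and then $\Lambda$ large. Hence $(u,c)$ is tight on $(0,\infty]$.

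\textbf{4.} \emph{Limit points.} Let $\cL_\infty$ be the generator of \eqref{eq:limit}, which has polynomial coefficients. Let $\phi$ be smooth with compact support, let $0<\tau_1<\tau_2$, and let $\Upsilon$ be a bounded continuous functional of the path on $(0,\tau_1]$. Then
\[
\Upsilon\cdot\Big(\phi(u_{\tau_2},c_{\tau_2})-\phi(u_{\tau_1},c_{\tau_1})-\int_{\tau_1}^{\tau_2}\cL_\infty\phi(u_\tau,c_\tau)\,\dd\tau\Big)
\]
is a bounded continuous functional of the path. Take $\varepsilon<\tau_1$, and replace $\tau_i$ by $\tau_i\wedge(\zeta'/J)$ inside the parentheses. The result obeys the same bound, and it differs from the original only on $\{\zeta'<\infty\}$. Its expectation tends to zero by It\^o's formula and \eqref{eq:err}. By \eqref{eq:nostop}, the expectation of the original functional tends to zero too. So every limit point solves the martingale problem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
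By \eqref{eq:g}, $g$ is invertible and $\dd Y=-2Y\dd\tau+\sqrt2\,g(\dd G+\dd G^\top)g^\top$.

\textbf{1.} \emph{Regular initial data.} For $P\succ0$ and $z'\in\R^d$, define
\begin{gather*}
(\Psi^P)'=-\Psi^PY(P+A)^{-1},\qquad\Psi^P_0=P^{-1/2},\\
u^P_\tau:=\Psi^P_\tau\Big(z'+\sqrt2\int_0^\tau g\,\dd B\Big),\qquad c^P:=\Psi^PY(\Psi^P)^\top .
\end{gather*}
Since $A'=2Y$, the matrix $\Psi^P(P+A)(\Psi^P)^\top$ is constant, and hence equal to $I$. Therefore
\begin{equation}\label{eq:gram}
(\Psi^P)^\top\Psi^P=(P+A)^{-1}\qquad\text{and}\qquad(\Psi^P)'=-c^P\Psi^P .
\end{equation}
With $L:=\Psi^Pg$, the product rule gives
\[
\dd u^P=-c^Pu^P\dd\tau+\sqrt2\,L\,\dd B,\qquad
\dd c^P=-2\big(c^P+(c^P)^2\big)\dd\tau+\sqrt2\,L(\dd G+\dd G^\top)L^\top .
\]
As $LL^\top=c^P$, the pair $(u^P,c^P)$ solves the martingale problem for \eqref{eq:limit} with initial value $(P^{-1/2}z',P^{-1})$. It stays for all times in the open set $\{c\succ0\}$, where the coefficients of \eqref{eq:limit} are smooth. It is thus the unique solution in law with this initial value.

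\textbf{2.} \emph{The limit $P\to0$.} Let $P_\tau:=P+2\tau I$. The matrix $\Xi^P_\tau:=\Psi^P_\tau P_\tau^{1/2}$ solves
\begin{equation}\label{eq:Xi}
(\Xi^P)'=\Xi^P\,P_\tau^{-1/2}\big[P_\tau^{-1}-Y(P+A)^{-1}\big]P_\tau^{1/2},\qquad\Xi^P_0=I .
\end{equation}
Almost surely, $|Y_\tau-I|=O(\tau^{1/3})$ and $|A_\tau-2\tau I|=O(\tau^{4/3})$ as $\tau\to0$. So on bounded intervals the square bracket is $O(\tau^{-2/3})$, uniformly in $P\succeq0$. The same bound holds for the whole coefficient in \eqref{eq:Xi} if $P=0$, or if $P$ has condition number at most $2$. This bound is integrable.

For $P=0$ it shows that $\Psi_\tau=\Xi^0_\tau/\sqrt{2\tau}$ exists and is unique. Since $\Psi A\Psi^\top\to I$ as $\tau\to0$, the computation in Step 1 remains valid on $(0,\infty)$. Hence \eqref{eq:explicit} solves \eqref{eq:limit} and satisfies \eqref{eq:entrance}. Now let $z'\to z$, and let $P\to0$ with condition number at most $2$. Dominated convergence and Gr\"onwall's inequality give $\Xi^P\to\Xi^0$ locally uniformly. So $(u^P,c^P)\to(u,c)$ almost surely, locally uniformly on $(0,\infty)$.

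\textbf{3.} \emph{Uniqueness.} Let $(\tilde u,\tilde c)$ be any solution satisfying \eqref{eq:entrance}. Condition on its value at time $\varepsilon$. If $\tilde c_\varepsilon\succ0$, then by Step 1 the shifted process $(\tilde u,\tilde c)_{\varepsilon+\cdot}$ has the law of $(u^P,c^P)$ with $P=\tilde c_\varepsilon^{-1}$ and $z'=\tilde c_\varepsilon^{-1/2}\tilde u_\varepsilon$. By \eqref{eq:entrance}, as $\varepsilon\to0$ the probability of $\tilde c_\varepsilon\succ0$ tends to one, and $(P/(2\varepsilon),z')\to(I,z)$ in probability. By Step 2 the shifted process converges in law to $(u,c)$. It also converges to $(\tilde u,\tilde c)$ by continuity, so the two laws agree.

\textbf{4.} \emph{The terminal value.} The process $e^{2\tau}\Tr Y_\tau$ is a nonnegative martingale, so $Y_\tau=O(e^{-2\tau})$ almost surely. Hence $A$, $\Psi$, $u$ and $c$ converge as $\tau\to\infty$. Given $G$, the vector $\xi:=\sqrt2\,\Psi_\infty\int_0^\infty g\,\dd B$ is centered Gaussian with covariance $\Psi_\infty A_\infty\Psi_\infty^\top=I$. It is thus standard Gaussian and independent of $G$. Finally, $\hat g_r:=g_{r/2}$ satisfies the equation in Theorem~\ref{thm:RV} with $2\mu=d+2$, and $A_\infty=\int_0^\infty\hat g_r\hat g_r^\top\dd r$. By that theorem and \eqref{eq:gram}, $\Psi_\infty^\top\Psi_\infty=A_\infty^{-1}$ is standard Wishart with $d+2$ degrees of freedom.
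\end{proof}

\section{Additional results used in the proof}\label{app:C}

\begin{theorem}[{\cite[Theorems 2.2 and 2.4]{GHV}}, specialized to our costs]\label{thm:wellposed}
Let Assumption~\ref{asp:cost} hold. The system \eqref{eq:cbs} has a unique global strong solution for every initial condition independent of the noise. If $\rho_0$ has a finite second moment and $\Cb(\rho_0)\succ0$, then \eqref{eq:mf} has a unique strong solution for which $\Mb(\bar\rho_t)$ and $\Cb(\bar\rho_t)$ are continuous in $t$.
\end{theorem}

\begin{lemma}[{\cite[Appendix B]{KWZ}}]\label{lem:sqrt}
If $A\succeq0$ and $B\succ0$, then $\|\sqrt A-\sqrt B\|\le2\|B^{-1}\|^{1/2}\|A-B\|$ in the operator norm.
\end{lemma}

\begin{theorem}[{\cite[Theorem 4.1]{BL}}, applied to linear functions]\label{thm:BL}
If $V\in C^2(\R^d)$ satisfies $\nabla^2V\succeq P$ for a constant matrix $P\succ0$, then the probability measure proportional to $e^{-V}$ has covariance at most $P^{-1}$.
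\end{theorem}

\begin{theorem}[{\cite[Theorem 1]{RV}}]\label{thm:RV}
Let $\hat G$ be a $d\times d$ matrix of independent standard Brownian motions, and let $\dd\hat g=\hat g\,\dd\hat G+(\frac12-\mu)\hat g\,\dd r$ with $\hat g_0=I$. If $2\mu>d-1$, then $\big(\int_0^\infty\hat g_r\hat g_r^\top\dd r\big)^{-1}$ has the standard Wishart law with $2\mu$ degrees of freedom. For integer $2\mu$, this is the law of $XX^\top$, where $X$ is a $d\times2\mu$ matrix of independent standard Gaussian entries.
\end{theorem}

\end{document}
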